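# LARGE GAUSSIAN COVARIANCE MATRIX ESTIMATION AT THE ORACLE CRAMÉR–RAO BOUND UNDER EIGENVALUE AND SIGNAL STRENGTH CONDITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non-convex penalized estimators of a $d\times d$ sparse covariance matrix can match the rate of an oracle that knows the support and fits it by least squares. That oracle ignores the sample entries outside the support. We use them through a sequence of reweighted least-squares problems, and obtain a positive definite estimator computable in polynomial time. Suppose that the $n$ observations are Gaussian, the eigenvalues lie in a known fixed positive interval, and the nonzero correlations exceed a constant multiple of $\sqrt{\log d/n}$. Then the mean squared Frobenius error is at most $1+O(1/\sqrt{\log d})$ times the Cramér–Rao bound of the known-support model. This is asymptotically locally minimax when $d\to\infty$ and $\log d=o(n)$. For ill-conditioned matrices the bound is still attained, under a logarithmically stronger signal condition, once $n$ exceeds a leverage parameter by logarithmic factors. On an explicit ill-conditioned family, order $\log^4 d$ samples give mean squared error $O(1/n)$, whereas the least-squares oracle incurs at least $d\log_2 d/n$.

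***Index Terms*—** Covariance estimation, sparsity, Cramér–Rao bound, generalized least squares, local minimax risk.

## 1. INTRODUCTION

Many procedures in statistics and signal processing take a covariance matrix as input. If the dimension $d$ exceeds the sample size $n$, the sample covariance matrix (SCM) is a poor input, and structure must be exploited. A common choice is sparsity: only $s^*$ entries are nonzero.

Thresholding the SCM [1, 2] exploits sparsity, and $\ell_1$ penalized versions [3, 4] also guarantee positive definiteness. Their Frobenius error bounds have order $\sqrt{s^*\log d/n}$. A recent analysis of general non-convex criteria gives the same order [5].

Wei and Zhao [6, 7] removed the logarithm with a non-convex penalty and a majorization-minimization algorithm. Their main theorem [6, Theorem 6] bounds the error by an oracle term, an optimization error and a contraction term. For sub-Gaussian data with bounded eigenvalues and nonzero entries of size $\gtrsim\sqrt{\log d/n}$, it yields the rate $\sqrt{s^*/n}$ after order $\log\log d$ stages.

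The oracle in that theorem essentially keeps the SCM on the true support. However, the discarded entries are pure noise, and they are correlated with the noise in the retained entries. For Gaussian data and fixed $d$, generalized least squares (GLS) [8, 9] and maximum likelihood [10] use this correlation to attain the Cramér–Rao bound (CRB). Kim, Pourahmadi and Garcia [11] combine the likelihood approach with thresholding and prove efficiency for an unknown support, again for fixed $d$. Theirs is the closest earlier result. The likelihood analysis of [12] needs $n>d$. In fact, for a connected support graph and $n<d$, the likelihood is almost surely unbounded [13].

In this paper we attain the known-support CRB in a setting that allows $d\gg n$. The estimator takes as input a number $\kappa$ such that the eigenvalues lie in $[1/\kappa,\kappa]$.

- For fixed $\kappa$, Gaussian data, and a signal condition of the same order as in [6], we replace the oracle term by the CRB with leading constant one (Theorem 6). The CRB is strictly smaller unless the support graph is a disjoint union of cliques (Proposition 11). For sub-Gaussian data the rate of [6] is retained. Without the signal condition, both bounds hold with an added term for the weak entries.
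- For Gaussian data and growing $\kappa$, we attain the CRB for all quadratic losses at once, on an event of high probability (Theorem 8). This needs $n\gg q^*\log(2\kappa)\log^2(dn\kappa)$, where $q^*$ is a leverage parameter, and nonzero correlations $\gtrsim\sqrt{\log(dn\kappa)/n}$.
- In these regimes, with $d\to\infty$ and $\log d=o(n)$ in the first, even knowledge of the support cannot improve the constant in the local minimax sense (Theorem 9, Corollary 10).

For fixed $\kappa$ the gain is in the constant, as it must be. For growing $\kappa$ it can be a factor of order $s^*$ in mean squared error (Proposition 12).

## 2. PROBLEM FORMULATION

Let $x_1,\dots,x_n\in\mathbb R^d$ be i.i.d. with mean zero and covariance $\Sigma^*\succ0$, where $d\ge3$ and $n$ is even. Write $S=\frac1n\sum_i x_ix_i^\top$, and let $\rho^*_{ij}$ be the correlations.

A *pattern* $\mathcal S$ is a symmetric set of index pairs containing the diagonal. The symmetric matrices supported on it form a space $L_{\mathcal S}$ of dimension $m=(|\mathcal S|+d)/2$. We write $B_{\mathcal S}$ for $B$ with the entries outside $\mathcal S$ set to zero, and $\nu(\mathcal S)$ for the largest number of pairs in a row. The support of $\Sigma^*$ is $\mathcal S^*$, with $s^*=|\mathcal S^*|$ and $\nu^*=\nu(\mathcal S^*)$.

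For $M\succ0$ put $\|B\|_M=\|M^{-1/2}BM^{-1/2}\|_F$. The Fisher information of one observation from $N(0,\Sigma)$ is the quadratic form $B\mapsto\frac12\|B\|_\Sigma^2$.

**Definition 1.** Let $F_1,\dots,F_m$ be a $\|\cdot\|_M$-orthonormal basis of $L_{\mathcal S}$. For a linear map $\Phi$ from symmetric matrices to a Euclidean space, set
$$R_\Phi(M,\mathcal S)=2\sum_{a}\|\Phi F_a\|^2 .$$
We omit $\Phi$ when it is the identity, and write $R^*_\Phi=R_\Phi(\Sigma^*,\mathcal S^*)$.

Thus $R_\Phi^*/n$ is the CRB for $\Phi\Sigma^*$ when the support is known. In comparison, for Gaussian data the least-squares oracle $S_{\mathcal S^*}$ has mean squared Frobenius error $R_{\rm LS}/n$, where
$$R_{\rm LS}=\sum_{(i,j)\in\mathcal S^*}\big(\Sigma^*_{ii}\Sigma^*_{jj}+\Sigma_{ij}^{*2}\big).$$
The oracle term of [6] is $\|(\Sigma^*-S-\tau\Sigma^{*-1})_{\mathcal S^*}\|_F$, where $\tau$ is a barrier parameter. Its mean square is at least $(1-1/n)R_{\rm LS}/n$ for every $\tau$, whether or not $S$ is centered. Our goal is to reach $R^*/n$ without knowing $\mathcal S^*$.

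**Definition 2.** With $E_a=M^{-1/2}F_aM^{-1/2}$, the *leverage* is $q(M,\mathcal S)=\|\sum_aE_a^2\|_2$. We set
$$q^*=\sup_{\gamma\ge0}q(\Sigma^*+\gamma I,\mathcal S^*).$$

Neither definition depends on the basis. The matrix $\sum_aE_a^2$ also appears in the volumetric barrier for semidefinite programming [17].

## 3. OPTIMIZATION ALGORITHM

### 3.1. Generalized Least Squares: A Brief Review

Let $H_MB=(M^{-1}BM^{-1})_{\mathcal S}$, an operator on $L_{\mathcal S}$. Then $R(M,\mathcal S)=2\operatorname{tr}H_M^{-1}$. The GLS fit [8, 9] of a symmetric matrix $Y$ with weight $M$ is
$$\Pi_{M,\mathcal S}Y=\arg\min_{B\in L_{\mathcal S}}\|B-Y\|_M=H_M^{-1}(M^{-1}YM^{-1})_{\mathcal S}.\tag{1}$$
If $S'$ is the SCM of $b$ Gaussian observations and $B$ is symmetric, then
$$\operatorname{Var}\langle B,S'\rangle=\tfrac2b\|\Sigma^{*1/2}B\Sigma^{*1/2}\|_F^2.\tag{2}$$
So $S'$ has uncorrelated coordinates of variance $2/b$ in any $\|\cdot\|_{\Sigma^*}$-orthonormal basis. Consequently,
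$$\mathbb E\|\Phi\,\Pi_{\Sigma^*,\mathcal S}(S-\Sigma^*)\|^2=R_\Phi(\Sigma^*,\mathcal S)/n.\tag{3}$$
The ideal weight is therefore $\Sigma^*$ itself, and it has to be learned.

### 3.2. Multistage Metric Reweighting Algorithm

The stages of [6] reweight the penalty, while ours reweight the loss. Stage $k$ targets $\Sigma^*+\gamma_kI$, where
$$\gamma_k=\kappa2^{-k}\quad(0\le k<K),\qquad\gamma_K=0.$$
Halving a ridge term is a device from spectral sparsification [15], and a related recursive preconditioning is used in private estimation [16]. The final exchange of sample halves is cross-fitting [14].

Split the sample into equal halves $h=1,2$ with SCMs $S_h$. Within half $h$, take $K$ disjoint batches of size $b=\lfloor n/(2K)\rfloor$, with SCMs $S_{h,k}$. Let $\operatorname{clip}$ move each eigenvalue to the nearest point of $[1/(2\kappa),3\kappa]$. This is the Frobenius projection onto the convex set $\mathcal B$ of symmetric matrices with spectrum in that interval.

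> **Algorithm 1: Multistage Metric Reweighting.**
>
> **Input:** the data, $\kappa$, $\lambda$, $K$.
>
> 1. For $h=1,2$, set $\widehat{\mathcal S}_h=\{(i,j):|(S_h)_{ij}|\ge\lambda\sqrt{(S_h)_{ii}(S_h)_{jj}}\}$ and $M_h^{(0)}=\kappa I$.
> 2. For $h=1,2$ and $k=1,\dots,K$, set $M_h^{(k)}=\operatorname{clip}\big(\Pi_{M_h^{(k-1)},\widehat{\mathcal S}_h}S_{h,k}+\gamma_kI\big)$.
> 3. Set $\bar\Sigma=\frac12\big(\Pi_{M_1^{(K)},\widehat{\mathcal S}_1}S_2+\Pi_{M_2^{(K)},\widehat{\mathcal S}_2}S_1\big)$.
>
> **Output:** $\widehat\Sigma=\operatorname{clip}(\bar\Sigma)$.

Each stage needs one linear system and one eigendecomposition. The output is always positive definite.

## 4. THEORETICAL RESULTS

### 4.1. Assumptions

**Assumption 3.** *For all $u\in\mathbb R^d$, $\|u^\top x_1\|_{\psi_2}\le\sigma(u^\top\Sigma^*u)^{1/2}$.*

Throughout, we fix $t\ge\log d$, take $\lambda=C_0\sqrt{t/n}$, and require $\lambda\le1/2$. Here $C_0\ge1$ is a large constant depending only on $\sigma$. For Gaussian data, $\sigma$ and $C_0$ are absolute constants.

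**Assumption 4.** *The eigenvalues of $\Sigma^*$ lie in $[1/\kappa,\kappa]$, where $\kappa\ge1$.*

Lemma 13 below then gives, for every pattern,
$$2m/\kappa^2\le R(\Sigma^*,\mathcal S)\le2\kappa^2m,\qquad 1\le q^*\le\min\{(d+1)/2,\ \kappa^4\nu^*\}.\tag{4}$$

**Assumption 5.** *$|\rho^*_{ij}|\ge2\lambda$ for all $(i,j)\in\mathcal S^*$.*

For fixed $\kappa$ and $t=\log d$, these are the statistical assumptions of [6], up to constants.

### 4.2. Statistical Analysis

The main theorem does not require Assumption 5. As is customary for concave penalties [18], we separate strong from weak entries:
$$\mathcal S_\lambda=\{(i,j):|\rho_{ij}^*|\ge2\lambda\},\qquad\beta=\|\Sigma^*-\Sigma^*_{\mathcal S_\lambda}\|_F.$$

**Theorem 6.** *Let Assumptions 3 and 4 hold, and take $K=1$. With $C$ depending only on $\kappa$ and $\sigma$,*
$$\big(\mathbb E\|\widehat\Sigma-\Sigma^*\|_F^2\big)^{1/2}\le C\big(\sqrt{|\mathcal S_\lambda|/n}+\beta\big).\tag{5}$$
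*If the data are Gaussian, then*
$$\big(\mathbb E\|\widehat\Sigma-\Sigma^*\|_F^2\big)^{1/2}\le(1+C\delta)\underbrace{\sqrt{R(\Sigma^*,\mathcal S_\lambda)/n}}_{\text{Cramér–Rao term}}+\underbrace{C\beta}_{\text{weak entries}},\tag{6}$$
*where $\delta=\sqrt{\nu(\mathcal S_\lambda)/n}+1/d\le C/\sqrt{\log d}$. If Assumption 5 also holds, the right side of (6) is $(1+C\delta)\sqrt{R^*/n}$.*

**Remark 7.** No row sparsity is assumed. The proof rests on a contraction property, (11), whose factor $C\sqrt{\nu(\mathcal S_\lambda)/n}$ tends to zero as $d$ grows. This is why one stage suffices.

If exact zeros are wanted, the last clip can be replaced by the projection onto $\mathcal B\cap L_{\widehat{\mathcal S}_1\cup\widehat{\mathcal S}_2}$. Under Assumption 5, this set equals $\mathcal B\cap L_{\mathcal S^*}$ on an event of probability at least $1-e^{-12t}$. The same proof then gives (5) and (6) with the expectation restricted to that event.

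The next theorem lets $\kappa$ grow. It enters only through logarithms and through $q^*$.

**Theorem 8.** *There is an absolute constant $C_1$ with the following property. Let the data be Gaussian, and let Assumptions 4 and 5 hold with $t\ge\log(dn\kappa)$. Take $K=\lceil2\log_2\kappa\rceil+1$, and suppose*
$$\eta:=C_1t\sqrt{Kq^*/n}\le1/2.$$
*Then there is an event $\mathcal E$ of probability at least $1-2e^{-12t}$ such that:*

*(a) On $\mathcal E$, $\widehat\Sigma\in L_{\mathcal S^*}$ and $(1-\eta)\Sigma^*\preceq\widehat\Sigma\preceq(1+\eta)\Sigma^*$.*

*(b) For every linear $\Phi$, $\ \mathbb E\big[\|\Phi(\widehat\Sigma-\Sigma^*)\|^2\mathbf 1_{\mathcal E}\big]\le(1+20\eta)^2R^*_\Phi/n$.*

*(c) Without restriction to $\mathcal E$,*
$$\mathbb E\|\widehat\Sigma-\Sigma^*\|_F^2\le(1+21\eta)^2\frac{R^*}n,\qquad\mathbb E\|\widehat\Sigma-\Sigma^*\|_{\Sigma^*}^2\le(1+21\eta)^2\frac{s^*+d}n.$$

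The CRB itself constrains only unbiased estimators, so optimality needs a separate argument. For $0<r_1\le1/2$ and $r_2>0$, let $\mathcal N$ be the set of $\Sigma\in L_{\mathcal S^*}$ with
$$(1-r_1)\Sigma^*\preceq\Sigma\preceq(1+r_1)\Sigma^*,\qquad|\Sigma_{ij}-\Sigma^*_{ij}|\le r_2\sqrt{\Sigma^*_{ii}\Sigma^*_{jj}}\ \text{ for all }i,j.$$

**Theorem 9.** *Let the data be Gaussian and let Assumption 4 hold. For every linear $\Phi$ and every estimator $\widetilde\Sigma$, even one that knows $\mathcal N$,*
$$\sup_{\Sigma\in\mathcal N}\mathbb E_\Sigma\|\Phi(\widetilde\Sigma-\Sigma)\|^2\ge\frac{R_\Phi^*}{n(1-r_1)^{-2}+C\zeta},$$
*where $C$ is absolute and*
$$\zeta=\min\left\{\Big(\frac{q^*}{r_1^2}+\frac1{r_2^2}\Big)\log d,\ \ \kappa^4\Big(\frac{\nu^*+\log d}{r_1^2}+\frac1{r_2^2}\Big)\right\}.$$

If $\eta\to0$ in Theorem 8, then $r_1=r_2=(q^*\log d/n)^{1/4}$ tends to zero and the lower bound is $(1-o(1))R_\Phi^*/n$. In the setting of [6], the two bounds match uniformly on one neighborhood.

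**Corollary 10.** *Fix $\kappa$. Consider Gaussian problems with $d\to\infty$, $t=\log d=o(n)$, Assumption 4, and $|\rho^*_{ij}|\ge3\lambda$ on $\mathcal S^*$. There are radii $r_1,r_2\to0$ for which the minimax mean squared Frobenius error over $\mathcal N$ is $(1+o(1))R^*/n$. Algorithm 1, run with $K=1$ and $2\kappa$ in place of $\kappa$, attains it uniformly over $\mathcal N$.*

## 5. ANALYTICAL EXAMPLES

We now compare the new benchmark with the least-squares oracle.

**Proposition 11.** *For every $\Sigma^*\succ0$,*
$$R_{\rm LS}-R^*\ge\frac2{\|\Sigma^*\|_2^2}\sum_i\sum_{(j,l)\notin\mathcal S^*}\Sigma_{ij}^{*2}\Sigma_{il}^{*2}.$$
*Moreover, $R^*=R_{\rm LS}$ if and only if the support graph is a disjoint union of cliques.*

For instance, a tridiagonal correlation matrix with constant off-diagonal entry $\rho\in(0,1/2)$ has $R_{\rm LS}\le5d$ and a gap of at least $(d-2)\rho^4$. So a fixed fraction of the risk is saved.

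The gap can be far larger. Let $d=2^\ell$ with $\ell\ge2$. Identify $\mathbb R^d$ with the Clifford algebra generated by anticommuting $g_1,\dots,g_\ell$ with $g_j^2=1$. The ordered products $g_T$, $T\subseteq\{1,\dots,\ell\}$, serve as the standard basis. Let $A$ be left multiplication by $\ell^{-1/2}\sum_jg_j$. Then $A$ is symmetric and $A^2=I$. Its nonzero entries are $\pm\ell^{-1/2}$, located on the edges of the $\ell$-cube. Up to scale, this is Huang's matrix [19] in the form described in [20].

**Proposition 12.** *Let $\Sigma^*=(1+\epsilon)I+A$ with $0<\epsilon\le1/3$. Then Assumption 4 holds with $\kappa=1/\epsilon$, $s^*=d(\ell+1)$, and*
$$R_{\rm LS}\ge s^*,\qquad R^*\le18+36\epsilon s^*,\qquad q^*\le\ell+2.$$

All nonzero correlations here are at least $3/(4\sqrt\ell)$ in magnitude. For fixed $\epsilon$, Assumption 5 therefore holds with $t=\log d$ once $n\ge C\log^2d$, and Theorem 6 applies.

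For $\epsilon=1/s^*$ and $n\le d$, take $t=\log(dn\kappa)$. Then $t$, $K$ and $q^*$ are all $O(\log d)$, so Theorem 8 applies once $n\ge C\log^4d$.

**Table 1.** Mean squared Frobenius error for Gaussian data in Proposition 12, as $d\to\infty$.

| Regime | Least-squares oracle | Algorithm 1 |
|---|---|---|
| $\epsilon$ fixed, $n\ge C\log^2d$ | $\ge s^*/n$ | $\le(36\epsilon+o(1))\,s^*/n$ |
| $\epsilon=1/s^*$, $C\log^4d\le n\le d$ | $\ge s^*/n$ | $\le54(1+21\eta)^2/n$ |

In the second row the error of Algorithm 1 tends to zero, while that of the oracle diverges.

## 6. CONCLUSION

For Gaussian data under the stated eigenvalue and signal conditions, reweighting the loss lowers the error of sparse covariance estimation from the least-squares oracle to the oracle CRB. For growing $\kappa$ this also requires the leverage condition of Theorem 8. For general sub-Gaussian data we have shown only that the earlier rate is preserved. We do not know whether the logarithmic factors in Theorem 8 are necessary.

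## APPENDIX: PROOFS

Except in Section D, we write $\Sigma=\Sigma^*$, $\Omega=\Sigma^{-1}$, $W_h=S_h-\Sigma$ and $h'=3-h$. The standard Frobenius-orthonormal basis of $L_{\mathcal S}$ is denoted by $\{B_a\}$.

### A. Preliminaries

We use two published bounds.

First, let $Z$ be a centered Gaussian $d_1\times d_2$ matrix, and let $v=\max\{\|\mathbb EZZ^\top\|_2,\|\mathbb EZ^\top Z\|_2\}$. Then $\mathbb P(\|Z\|_2\ge u)\le(d_1+d_2)e^{-u^2/(2v)}$ [22]. Integration gives
$$(\mathbb E\|Z\|_2^p)^{1/p}\le C\sqrt{v\,(p+\log(d_1+d_2))},\qquad p\ge1.\tag{7}$$

Second, if the $\phi_a$ are independent, symmetric and bounded by $w$, then [23, Theorem 1.1 and Corollary 3.2]
$$\mathbb E\Big\|\sum_a\phi_aB_a\Big\|_2\le Cw\sqrt{\nu(\mathcal S)+\log d}.\tag{8}$$

**Lemma 13.** *Fix a pattern $\mathcal S$. Then $\sum_aB_a^2\preceq\nu(\mathcal S)I$, and $1\le q(M)\le(d+1)/2$ for all $M\succ0$. If $c_1M'\preceq M\preceq c_2M'$, then*
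$$\frac{\|B\|_{M'}}{c_2}\le\|B\|_M\le\frac{\|B\|_{M'}}{c_1},\qquad R(M)\le c_2^2R(M'),\qquad q(M)\le\frac{c_2^2}{c_1^2}\,q(M').$$

*Proof.* The matrix $\sum_aB_a^2$ is diagonal, with entry $(\nu_i+1)/2$ if row $i$ of $\mathcal S$ has $\nu_i$ pairs. This gives the first claim. Extending $\{E_a\}$ to an orthonormal basis of all symmetric matrices gives $q\le(d+1)/2$. Taking the trace gives $q\ge m/d\ge1$.

The norm comparison holds because $\operatorname{tr}(XBYB)$ is monotone in $X,Y\succeq0$. Now choose a basis $\{G_a\}$ that is orthonormal for $M'$ and orthogonal for $M$. Then $F_a=G_a/\|G_a\|_M$, with $1/\|G_a\|_M\le c_2$. This gives the bound on $R$, and also
$$\sum_aF_aM^{-1}F_a\preceq\frac{c_2^2}{c_1}\sum_aG_aM'^{-1}G_a\preceq\frac{c_2^2}{c_1}q(M')M'\preceq\frac{c_2^2}{c_1^2}q(M')M.\qquad\blacksquare$$

Let $\mathcal E_h$ be the event that $|(W_h)_{ij}|\le\frac\lambda8\sqrt{\Sigma_{ii}\Sigma_{jj}}$ for all $i,j$. Put $\mathcal E_0=\mathcal E_1\cap\mathcal E_2$ and $\mathcal S_+=\{(i,j):|\rho^*_{ij}|\ge\lambda/2\}$.

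**Lemma 14.** *Under Assumption 3, $\mathbb P(\mathcal E_0^c)\le e^{-12t}$. On $\mathcal E_h$, we have $\mathcal S_\lambda\subseteq\widehat{\mathcal S}_h\subseteq\mathcal S_+$.*

*Proof.* A product of two standardized coordinates has $\psi_1$ norm at most $\sigma^2$. By Bernstein's inequality [21, Theorem 2.8.1], each of the $2d^2$ conditions fails with probability at most $2e^{-c_\sigma n\lambda^2}=2e^{-c_\sigma C_0^2t}$. Take $C_0$ large and apply a union bound.

On $\mathcal E_h$, divide the selection rule by $\sqrt{\Sigma_{ii}\Sigma_{jj}}$. Its left side is then within $\lambda/8$ of $|\rho_{ij}^*|$, and its right side lies in $[7\lambda/8,9\lambda/8]$. Both inclusions follow. ∎

The next lemma uses Gaussian decoupling, as in the analysis of masked SCMs in [24].

**Lemma 15.** *Let $E_1,\dots,E_m$ be orthonormal symmetric matrices with $\sum_aE_a^2\preceq qI$, and let $\mathcal P$ be the orthogonal projection onto their span. Let $Y\in\mathbb R^{d\times b}$ have i.i.d. $N(0,\Gamma)$ columns with $\Gamma\preceq2I$. If $b\ge q$ and $t\ge\log(db)$, then with probability at least $1-e^{-14t}$,*
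$$\|\mathcal P(YY^\top/b-\Gamma)\|_2\le Ct\sqrt{q/b},$$
*where $C$ is absolute.*

*Proof.* Let $Y'$ be an independent copy of $Y$. Then $U=(Y+Y')/\sqrt2$ and $V=(Y-Y')/\sqrt2$ are independent copies of $Y$, and $YY^\top-Y'Y'^\top=UV^\top+VU^\top$. By Jensen's inequality,
$$\mathbb E\|\mathcal P(YY^\top-b\Gamma)\|_2^p\le2^p\,\mathbb E\|Z\|_2^p,\qquad Z=\sum_a\langle E_aU,V\rangle E_a.$$

Let $T$ be the $db\times m$ matrix with columns $\operatorname{vec}(E_aU)$. Given $U$, the coefficients of $Z$ are centered Gaussian with covariance at most $2\|T\|_2^2I$. Diagonalizing this covariance shows that $\mathbb E[Z^2\mid U]\preceq2q\|T\|_2^2I$.

The matrix $T$ is itself centered Gaussian, with
$$\mathbb ET^\top T=\big(b\operatorname{tr}(E_aE_{a'}\Gamma)\big)_{a,a'}\preceq2bI,\qquad\mathbb ETT^\top=I_b\otimes\sum_aE_a\Gamma E_a\preceq2qI.$$
Take $p=14t$, and note that $\log(db+m)\le3t$. Apply (7) to $Z$ given $U$, and then to $T$. This gives $(\mathbb E\|Z\|_2^p)^{1/p}\le Ct\sqrt{qb}$. Markov's inequality at $e$ times this level completes the proof. ∎

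### B. Proof of Theorem 6

Constants here depend on $\kappa$ and $\sigma$. For $M\in\mathcal B$, the norms $\|\cdot\|_M$ and $\|\cdot\|_F$ are equivalent, and $\|H_M^{-1}\|\le9\kappa^2$. Since $\Sigma\in\mathcal B$, clipping does not increase the Frobenius error. Assumptions 3 and 4 give
$$\mathbb E(u^\top W_hv)^2\le C\|u\|^2\|v\|^2/n,\qquad\mathbb E\|W_h\|_F^4\le Cd^4/n^2.\tag{9}$$

*Step 1: counting.* Write $s=|\mathcal S_\lambda|$ and $\nu=\nu(\mathcal S_\lambda)$. Entries in $\mathcal S_\lambda$ have magnitude at least $2\lambda/\kappa$, and each row of $\Sigma$ has Euclidean norm at most $\kappa$. Entries in $\mathcal S_+$ have magnitude at least $\lambda/(2\kappa)$. Therefore
$$\nu\le\frac{\kappa^4}{4\lambda^2}\le\frac{Cn}t,\qquad|\mathcal S_+\setminus\mathcal S_\lambda|\le\frac{4\kappa^2\beta^2}{\lambda^2}\le Cn\beta^2.\tag{10}$$
The first inequality gives the stated bound on $\delta$.

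*Step 2: the sub-Gaussian bound.* Condition on half $h$ and suppose that $\mathcal E_h$ holds. Put $M=M_h^{(1)}$, $\Pi=\Pi_{M,\widehat{\mathcal S}_h}$ and $W=W_{h'}$. Then
$$\Pi S_{h'}-\Sigma=\Pi W+(\Pi\Sigma-\Sigma).$$
Since $\Sigma_{\mathcal S_\lambda}$ is feasible in (1), $\|\Pi\Sigma-\Sigma\|_F\le C\beta$. By (1), (9) and (10), the conditional mean of $\|\Pi W\|_F^2$ is at most $C|\mathcal S_+|/n\le C(s/n+\beta^2)$. This proves (5) with the expectation restricted to $\mathcal E_0$.

*Step 3: contraction.* Now let the data be Gaussian. Put $\Pi_-=\Pi_{M,\mathcal S_\lambda}$ and $\Pi_*=\Pi_{\Sigma,\mathcal S_\lambda}$, and decompose
$$\Pi W=\Pi_*W+(\Pi_--\Pi_*)W+(\Pi-\Pi_-)W.$$
The map $\Pi-\Pi_-$ is a $\|\cdot\|_M$-orthogonal projection of rank at most $|\mathcal S_+\setminus\mathcal S_\lambda|$. By (2) and (10), the last term has conditional mean square at most $C\beta^2$.

The middle term equals $\Pi_-Y$, where $Y=W-\Pi_*W$. The normal equations give $(\Omega Y\Omega)_{\mathcal S_\lambda}=0$. Hence, by (1), with $\{B_a\}$ the standard basis of $L_{\mathcal S_\lambda}$,
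$$\|\Pi_-Y\|_F^2\le C\sum_a\langle M^{-1}B_aM^{-1}-\Omega B_a\Omega,\,Y\rangle^2.$$
The matrix $Y$ is a $\|\cdot\|_\Sigma$-orthogonal projection of $W$. So (2) gives $\mathbb E\langle B,Y\rangle^2\le4\kappa^2\|B\|_F^2/n$ for every fixed symmetric $B$.

Let $D=M^{-1}-\Omega$, so that $\|D\|_F\le2\kappa^2\|M-\Sigma\|_F$. We have
$$M^{-1}B_aM^{-1}-\Omega B_a\Omega=DB_aM^{-1}+\Omega B_aD,$$
and this matrix has Frobenius norm at most $3\kappa\|DB_a\|_F$. By Lemma 13, $\sum_a\|DB_a\|_F^2\le\nu\|D\|_F^2$. We obtain the contraction property
$$\mathbb E\big[\|(\Pi_--\Pi_*)W\|_F^2\ \big|\ \text{half }h\big]\le C\,\frac\nu n\,\|M-\Sigma\|_F^2.\tag{11}$$

*Step 4: the weight matrix.* Since $K=1$, we have $M=\operatorname{clip}((S_h)_{\widehat{\mathcal S}_h})$. On $\mathcal E_h$, therefore, $\|M-\Sigma\|_F\le\|(W_h)_{\mathcal S_+}\|_F+\beta$. The right side has mean square at most $C(s/n+\beta^2)$.

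The two terms $\Pi_*W_{h'}$ average to $\Pi_*(S-\Sigma)$. By (3) and Minkowski's inequality,
$$\big(\mathbb E[\|\widehat\Sigma-\Sigma\|_F^2\mathbf 1_{\mathcal E_0}]\big)^{1/2}\le\sqrt{R(\Sigma,\mathcal S_\lambda)/n}+C\sqrt{\nu/n}\,\sqrt{s/n}+C\beta.$$
By (4), $s\le\kappa^2R(\Sigma,\mathcal S_\lambda)$. This proves (6) with the expectation restricted to $\mathcal E_0$.

*Step 5: the complementary event.* For any data,
$$\|\Pi S_{h'}-\Sigma\|_F\le C\big(\|W_{h'}\|_F+\|\Sigma-\Sigma_{\widehat{\mathcal S}_h}\|_F\big).$$
An unselected entry satisfies $|\Sigma_{ij}|\le|(W_h)_{ij}|+\lambda(\kappa+\|W_h\|_F)$. Hence $\|\widehat\Sigma-\Sigma\|_F\le Cd(\lambda+\|W_1\|_F+\|W_2\|_F)$. By (9), Lemma 14 and the Cauchy–Schwarz inequality,
$$\mathbb E[\|\widehat\Sigma-\Sigma\|_F^2\mathbf 1_{\mathcal E_0^c}]\le\frac{Cd^4te^{-6t}}n\le\frac C{dn}\le\frac C{d^2}\cdot\frac sn.$$
This is absorbed in (5), and by the term $1/d$ of $\delta$ in (6). ∎

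### C. Proof of Theorem 8

On $\mathcal E_0$, both selected patterns equal $\mathcal S^*$. We therefore analyze the algorithm with $\mathcal S^*$ in their place, and intersect with $\mathcal E_0$ at the end. In this version, each weight matrix is independent of the batch to which it is applied. We drop $\mathcal S^*$ from the notation.

Put $\Sigma_k=\Sigma+\gamma_kI$. Then $\Sigma_{k-1}\preceq2\Sigma_k$ for $1\le k\le K$; for $k=K$ this uses $\gamma_{K-1}\le1/\kappa$. For large $C_1$, the condition $\eta\le1/2$ gives $b\ge n/(4K)\ge9q^*$.

*Step 1: induction over the stages.* Suppose that $M=M_h^{(k-1)}$ satisfies
$$\tfrac12\Sigma_{k-1}\preceq M\preceq\tfrac32\Sigma_{k-1}.$$
This is true for $k=1$. It implies $M^{-1/2}\Sigma M^{-1/2}\preceq2I$ and, by Lemma 13, $q(M)\le9q^*$.

Conjugation by $M^{-1/2}$ turns $\Pi_M$ into the projection of Lemma 15. Apply that lemma conditionally on the earlier batches. For large $C_1$, with conditional probability at least $1-e^{-14t}$,
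$$\pm(\Pi_MS_{h,k}-\Sigma)\preceq\tfrac\eta3M\preceq\eta\Sigma_k.$$
The argument of the clip then lies between $(1-\eta)\Sigma_k$ and $(1+\eta)\Sigma_k$. Its spectrum is in $[1/(2\kappa),9\kappa/4]$, so the clip is inactive and the induction continues.

Let $\mathcal G_h$ be the event that all $K$ stages in half $h$ succeed. It depends only on that half. On it, $M_h:=M_h^{(K)}$ lies between $(1-\eta)\Sigma$ and $(1+\eta)\Sigma$. One more application of Lemma 15, now to $S_{h'}$, gives $\pm(\Pi_{M_h}S_{h'}-\Sigma)\preceq\eta\Sigma$.

Let $\mathcal E$ be the intersection of $\mathcal E_0$ with these $2K+2$ successes. Since $2K+2\le n\le e^t$, we have $\mathbb P(\mathcal E^c)\le2e^{-12t}$. On $\mathcal E$ the final clip is inactive, and (a) follows.

*Step 2: comparison with the ideal fit.* On $\mathcal E$,
$$\widehat\Sigma-\Sigma=\Pi_\Sigma(S-\Sigma)+\tfrac12\sum_h(\Pi_{M_h}-\Pi_\Sigma)W_{h'}.\tag{12}$$
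Condition on half $h$, suppose that $\mathcal G_h$ holds, and conjugate by $\Sigma^{-1/2}$. Then $\Pi_\Sigma$ becomes an orthogonal projection $\mathcal P$, and $W_{h'}$ has covariance $4/n$ times the identity.

Define $\mathcal WB=\widetilde M^{-1}B\widetilde M^{-1}$, where $\widetilde M=\Sigma^{-1/2}M_h\Sigma^{-1/2}$. This operator is self-adjoint, with spectrum in $[(1+\eta)^{-2},(1-\eta)^{-2}]$. The difference $\Pi_{M_h}-\Pi_\Sigma$ becomes
$$(\mathcal{PWP})^{-1}\mathcal{PW}-\mathcal P=(\mathcal{PWP})^{-1}\mathcal P(\mathcal W-\mathrm{Id})(\mathrm{Id}-\mathcal P),$$
where the inverse is taken on the range of $\mathcal P$. Its norm is at most $\frac94\cdot6\eta\le14\eta$.

Thus $(\Pi_{M_h}-\Pi_\Sigma)W_{h'}$ is conditionally centered and lies in $L_{\mathcal S^*}$. Its coordinates in a $\|\cdot\|_\Sigma$-orthonormal basis have covariance at most $(14\eta)^2(4/n)I$. Its image under $\Phi$ therefore has conditional mean square at most $2(14\eta)^2R_\Phi^*/n$. Since $\mathcal E\subseteq\mathcal G_h$ and $14\sqrt2\le20$, part (b) follows from (3), (12) and Minkowski's inequality.

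*Step 3: removing the event.* For the two losses in (c), the values of $R_\Phi^*$ are $R^*\ge2d/\kappa^2$ and $2m=s^*+d\ge2d$. The losses never exceed $9\kappa^2d$ and $9\kappa^4d$, respectively. In both cases, the contribution of $\mathcal E^c$ divided by $R_\Phi^*/n$ is at most $9\kappa^4ne^{-12t}\le9/n\le\eta^2$. This proves (c). ∎

### D. Proofs of Theorem 9 and Corollary 10

We use the van Trees argument [25] with a prior that is cut off smoothly inside $\mathcal N$. Take $F_a,E_a$ for $M=\Sigma^*$ and $\mathcal S=\mathcal S^*$. Put $\Sigma_\theta=\Sigma^*+\sum_a\theta_aF_a$ and
$$N(\theta)=\max\left\{\frac{\|\sum_a\theta_aE_a\|_2}{r_1},\ \max_{i,j}\frac{|(\Sigma_\theta-\Sigma^*)_{ij}|}{r_2\sqrt{\Sigma^*_{ii}\Sigma^*_{jj}}}\right\}.$$
Then $\mathcal N=\{\Sigma_\theta:N(\theta)\le1\}$. Since $|B_{ij}|\le\sqrt{\Sigma^*_{ii}\Sigma^*_{jj}}\,\|B\|_{\Sigma^*}$, the norm $N$ is Lipschitz with constant $\Lambda=\max\{1/r_1,1/r_2\}$.

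*Step 1: two base priors.* We construct a density $\psi_0^2$, with $\psi_0$ Lipschitz, under which $\mathbb EN\le1/4$. Its Fisher information will satisfy $4\int\nabla\psi_0\nabla\psi_0^\top\preceq J_0I$ with $J_0\le C\zeta$.

For the first term in $\zeta$, take $\theta\sim N(0,I/J_0)$. By (7) and the usual bound on Gaussian maxima,
$$\mathbb EN\le C\sqrt{\log d/J_0}\,\big(\sqrt{q^*}/r_1+1/r_2\big).$$
So a constant multiple of the first term is a valid choice of $J_0$.

For the second term, take $\Sigma_\theta-\Sigma^*=\sum_a\phi_aB_a$, where the $\phi_a$ are independent with density $w^{-1}\cos^2(\pi\phi/(2w))$ on $[-w,w]$. The information in $\phi$ is $\pi^2w^{-2}I$, and $\|\phi\|\le\kappa\|\theta\|$. So we can take $J_0=\pi^2\kappa^2/w^2$. By (8),
$$\mathbb EN\le C\kappa w\big(\sqrt{\nu^*+\log d}/r_1+1/r_2\big).$$
Choose $w$ so that the right side equals $1/4$.

*Step 2: the cutoff.* Let $\chi=\min\{1,(2-2N)_+\}$, which is $2\Lambda$-Lipschitz. Markov's inequality gives $z:=\int\psi_0^2\chi^2\ge1/2$. Put $\psi=\psi_0\chi/\sqrt z$. The prior $\psi^2$ is supported in $\{N\le1\}$, and its information is at most
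$$\frac8z\int\big(\nabla\psi_0\nabla\psi_0^\top+\psi_0^2\,\nabla\chi\nabla\chi^\top\big)\preceq(4J_0+64\Lambda^2)I.$$

*Step 3: the information inequality.* Let $p_\theta$ be the density of the sample, and let $\xi=\nabla_\theta\log(\psi^2p_\theta)$. On $\mathcal N$, Lemma 13 bounds the information of the sample by $\frac n2(1-r_1)^{-2}I$. Hence, under the joint law of $\theta$ and the data,
$$\mathbb E\xi\xi^\top\preceq\omega I,\qquad\omega=\tfrac n2(1-r_1)^{-2}+4J_0+64\Lambda^2.$$

We may assume that the Bayes risk is finite. Since $\psi$ is Lipschitz with compact support, integration by parts gives $\mathbb E[\xi_a\,\Phi(\widetilde\Sigma-\Sigma_\theta)]=\Phi F_a$. The Cauchy–Schwarz inequality, applied to each coordinate of the error, yields
$$\mathbb E\|\Phi(\widetilde\Sigma-\Sigma_\theta)\|^2\ge\frac1\omega\sum_a\|\Phi F_a\|^2=\frac{R_\Phi^*}{2\omega}.$$
As $\Lambda^2\le\zeta$, Theorem 9 follows. ∎

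For Corollary 10, (10) gives $\nu^*/n\le C/\log d\to0$. Take
$$r_1=\big((\nu^*+\log d)/n\big)^{1/4},\qquad r_2=(\log d)^{1/4}/\sqrt n.$$
Then $r_1\to0$, $r_2=o(\lambda)$ and $\zeta=o(n)$. Theorem 9 gives the lower bound.

Eventually, every $\Sigma\in\mathcal N$ satisfies Assumption 4 with $2\kappa$. Its correlations on $\mathcal S^*$ have magnitude at least $(3\lambda-r_2)/(1+r_2)\ge2\lambda$. By Lemma 13, $R(\Sigma,\mathcal S^*)\le(1+r_1)^2R^*$. Theorem 6 gives the upper bound. ∎

### E. Proofs of Propositions 11 and 12

*Proposition 11.* Write the operator $\mathcal VB=\Sigma B\Sigma$ in blocks along $L_{\mathcal S^*}\oplus L_{\mathcal S^*}^\perp$. Then $R_{\rm LS}=2\operatorname{tr}\mathcal V_{11}$ and $H_\Sigma=(\mathcal V^{-1})_{11}$. The Schur complement formula gives
$$R_{\rm LS}-R^*=2\operatorname{tr}(\mathcal V_{12}\mathcal V_{22}^{-1}\mathcal V_{21})\ge\frac2{\|\Sigma\|_2^2}\sum_i\|\mathcal V_{21}(e_ie_i^\top)\|_F^2.$$
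This is the stated bound. It is positive unless any two neighbors of a vertex are adjacent, that is, unless the graph is a disjoint union of cliques. In that case $\mathcal V_{21}=0$, so $R^*=R_{\rm LS}$. ∎

*Proposition 12.* The eigenvalues of $\Sigma$ are $\epsilon$ and $2+\epsilon$. Its diagonal entries exceed one, so $R_{\rm LS}\ge s^*$. Also $m=d(\ell+2)/2$.

We first bound the leverage. Let $Q=\sum_aE_a^2$ for $M=\Sigma+\gamma I$. Conjugation by a signed permutation matrix that commutes with $A$ preserves $M$ and $L_{\mathcal S^*}$. Every such matrix therefore commutes with $Q$.

Right multiplications by the $g_j$ are of this kind. Hence $Q$ is left multiplication by the element $y=Q(1)=\sum_Ty_Tg_T$. The automorphism exchanging $g_i$ and $g_j$ is also of this kind, so it fixes $y$. It sends $g_T$ to $-g_T$ whenever $i,j\in T$. Thus $y_T=0$ for $|T|\ge2$, and the coefficients of the singletons are equal.

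It follows that $Q=\alpha_0I+\alpha_1A$, with $\alpha_0=\operatorname{tr}Q/d=m/d$. Since $Q\succeq0$, we have $|\alpha_1|\le\alpha_0$. Hence $\|Q\|_2\le2m/d=\ell+2$.

We next bound $R^*$. Since $\Omega\succeq I/3$ and $\Omega\succeq(I-A)/(2\epsilon)$,
$$\|B\|_\Sigma^2\ge\tfrac19\|B\|_F^2,\qquad\|B\|_\Sigma^2\ge\frac{\|B\|_F^2-\operatorname{tr}(AB^2)}{6\epsilon}.\tag{13}$$
Write $B\in L_{\mathcal S^*}$ as $\operatorname{diag}(u)+O$, where $O$ has zero diagonal. The cube has no triangles, so
$$\operatorname{tr}(AB^2)=2\langle\mathcal Tu,O\rangle,\qquad(\mathcal Tu)_{ij}=A_{ij}(u_i+u_j)/2.$$
Let $G$ be the adjacency matrix of the cube. Then $\|\mathcal Tu\|_F^2=\frac12u^\top(I+G/\ell)u$. The eigenvalues of $G$ are $\ell-2j$, with multiplicity $\binom\ell j$, for $0\le j\le\ell$. So the singular values of $\mathcal T$ are $\sqrt{1-j/\ell}$, with the same multiplicities.

The form $\operatorname{tr}(AB^2)$ on $L_{\mathcal S^*}$ therefore has at most $d$ positive eigenvalues. One of them equals $1$, and the others are at most $1-1/(2\ell)$. By (13) and the min–max principle, the eigenvalues of $H_\Sigma$ in increasing order satisfy the following bounds. The first is at least $1/9$, the next $d-1$ are at least $1/(12\ell\epsilon)$, and the rest are at least $1/(6\epsilon)$. Hence
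$$R^*=2\operatorname{tr}H_\Sigma^{-1}\le2(9+12\ell\epsilon d+6\epsilon m)\le18+36\epsilon s^*.\qquad\blacksquare$$
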